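# Hat Functions of Linear Size in Every Dimension, and an Upper Bound Theorem for Randomly Shifted Planes

Claude

*Autonomous unpublished manuscript*

Transformed density rejection builds a hat from $N$ tangent planes and samples from it by triangulating the regions on which it is log-linear. In the plane $O(N)$ pieces suffice, but in dimension $d$ their number can be of order $N^{\lceil d/2\rceil}$. We show that small random shifts remove this growth, whatever the planes are. For fixed $d$, every integrable hat of this kind can be replaced, in expected time $O(N^2)$, by a hat with $O(N)$ generator regions whose volume is larger by a factor of at most $1+N^{-2/d}$.

The underlying inequality has two geometric consequences, in which $C$ is an absolute constant. First, a polytope in $\mathbb R^n$ with $N$ facets and centroid $0$ can be turned, by moving facets outwards, into a simple polytope within a factor $1+\varepsilon$ that has at most $(C\min\{n,\log N\}/\varepsilon)^{(n-1)/2}$ faces. The resulting bound for convex bodies is optimal among simple polytopes, up to the value of $C$. Second, if $N$ points of the unit ball are perturbed by normal noise with standard deviation $\sigma$, their convex hull has on average at most $(C\log N+C\sqrt{\log N}/\sigma)^{(n-1)/2}$ faces. This is the exact worst-case order for fixed $n$ and $\sigma\ge N^{-1/n}$.

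Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation; F.2.2 [**Nonnumerical Algorithms and Problems**]: Geometrical problems and computations

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Rejection method, log-concave distributions, polytope approximation, smoothed complexity

## 1. INTRODUCTION

Tangents to the logarithm of a density lead to automatic generators for univariate log-concave distributions (see [Devroye 1986] and [Gilks and Wild 1992]). The method was carried over to two dimensions in [Hörmann 2000]. There $N$ tangent planes divide the domain into polygons, which are cut into at most $8N$ generator regions in a set-up of complexity $O(N^2)$. For smooth densities and a regular design, that paper gives the rejection constant as $1+O(N^{-2/d})$ in dimension $d$.

The algorithm itself is confined to $d=2$, because in higher dimensions the number of regions need not be linear in $N$. For the standard normal density the partition is the Voronoi diagram of the design points, which can have of order $N^{\lceil d/2\rceil}$ vertices [Klee 1980]. Linear size is known for special designs, such as independent uniform points in a ball [Dwyer 1991]. The multivariate generator of [Leydold and Hörmann 1998] needs all vertices of the partition. That of [Leydold 1998] uses cones instead, but its rejection constant does not in general tend to one.

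The same difficulty is familiar for polytopes. A polytope in $\mathbb R^n$ with $N$ facets can have of order $N^{\lfloor n/2\rfloor}$ faces [McMullen 1970]. Every convex body can be approximated within a factor $1+\varepsilon$ using $(C/\varepsilon)^{(n-1)/2}$ vertices [Naszódi et al. 2020], but this gives little control of the other faces. (See [Huang and Rudelson 2026] and [Gorodzha et al. 2026] for recent work on vertex and facet budgets.) For fixed $n$, a total of $O(\varepsilon^{-(n-1)/2})$ faces was reached up to logarithms in [Arya et al. 2017], and without them in [Arya et al. 2022]. Those constructions place new vertices on several layers below the boundary, and they treat the dimension as a constant.

A third line of work asks how many faces survive a random perturbation. For $N$ points of a bounded set with normal noise of size $\sigma$, [Damerow and Sohler 2004] bound the number of extreme points by $\sigma^{-n}$ times a power of $\log N$. The planar case was studied in [Devillers et al. 2016] and settled in [Huiberts et al. 2023]. We know of no sharp bound for $n\ge3$. Random shifts of the right-hand sides alone were used in [Kelner and Spielman 2006] to bound planar projections of a polytope.

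We treat all three questions with one inequality for randomly shifted half-spaces. It gives the following results.

- For fixed $d$, any integrable hat made of $N$ planes can be given $O(N)$ generator regions, at the cost of a factor $1+N^{-2/d}$ in the rejection constant (Theorems 5 and 6). For $d>10$, discarding planes cannot achieve the face bound of Theorem 5 (Theorem 9).
- A polytope with centroid $0$ has a simple $(1+\varepsilon)$-approximation that uses only its own facet normals and has at most $(C\min\{n,\log N\}/\varepsilon)^{(n-1)/2}$ faces (Theorem 3). For convex bodies this determines the worst-case size of simple approximations in both $n$ and $\varepsilon$, up to the value of $C$ (Theorem 7).
- In fixed dimension, random shifts are within logarithmic factors of the best approximation by simplices for each individual polytope (Theorem 4).
- We determine the smoothed complexity of convex hulls under normal noise in every fixed dimension, for $\sigma\ge N^{-1/n}$ (Theorems 2 and 8).

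Section 2 proves the inequality and its geometric consequences. Section 3 describes the generator, and Section 4 contains the lower bounds.

## 2. RANDOMLY SHIFTED PLANES

We write $C,c$ for positive absolute constants and $C_n,c_n$ for constants that depend only on the dimension. Their values may change from line to line. $B^n$ is the unit ball, $P^\circ$ is the polar of $P$, and "faces" means nonempty faces of all dimensions. Always $n\ge2$ and $0<\varepsilon\le1$. We use the inequalities of Blaschke–Santaló and Urysohn and Gaussian concentration (see [Artstein-Avidan et al. 2015]), and the bound $\operatorname{vol}B^n\le(2\pi e/n)^{n/2}$.

Consider the random polyhedron

$$Q=\{x\in\mathbb R^n:\ a_i\cdot x\le b_i+\xi_i,\ i=1,\dots,N\},$$

where the $\xi_i$ are independent and $\Pr(\xi_i>s)=e^{-R(s)}$. We assume that on an interval $(-\infty,s^*)$, with $s^*\le\infty$, the function $R$ is convex and twice continuously differentiable, grows from $0$ to $\infty$, and satisfies

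$$R'^2\le\kappa\,R\,R''. \tag{1}$$

For $s\ge s^*$ we put $R(s)=\infty$.

The shifts have a density, so almost surely bounding hyperplanes with linearly dependent normals have no common point. Hence $Q$ is simple: each vertex lies on exactly $n$ of them. If $Q$ is bounded, it has at most $2^n$ faces per vertex.

Let $R_i,R_i',R_i''$ denote the values at $a_i\cdot x-b_i$, and put

$$\Lambda(x)=\sum_iR_i,\qquad q(x)=\sum_iR_i'.$$

Then $\Lambda$ is convex and $\Pr(x\in Q)=e^{-\Lambda(x)}$. The main idea is that the density of the vertices is controlled by the square root of the Jacobian of $\nabla\Lambda$. Convexity bounds the integral of this Jacobian, however the planes are arranged.

**LEMMA 1.** *Let $V(G)$ be the number of vertices of $Q$ in a Borel set $G$, and let $G'=G\cap\{0<\Lambda<\infty\}$. Let $\omega\ge0$ be an integrable Borel function on $\mathbb R^n$ that is positive and finite on $\nabla\Lambda(G')$. Then*

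$$(\mathbb EV(G))^2\le\frac{\kappa^n}{n!}\int_{\mathbb R^n}\omega(p)\,dp\ \int_{G'}\frac{e^{-2\Lambda}\Lambda^n}{\omega(\nabla\Lambda)}\,dx .$$

PROOF. Let $I$ be a set of $n$ indices with linearly independent normals. The intersection point of the corresponding hyperplanes has density $|\det a_I|\prod_{i\in I}R_i'e^{-R_i}$. Given its position, it satisfies the other inequalities with probability $\prod_{i\notin I}e^{-R_i}$. This gives the Kac–Rice type formula

$$\mathbb EV(G)=\int_{G'}e^{-\Lambda}\sum_{|I|=n}|\det a_I|\prod_{i\in I}R_i'\ dx .$$

By (1) and Cauchy–Schwarz, the square of the sum is at most

$$\kappa^n\Big(\sum_I\prod_{i\in I}R_i\Big)\Big(\sum_I(\det a_I)^2\prod_{i\in I}R_i''\Big)\le\kappa^n\,\frac{\Lambda^n}{n!}\,\det\nabla^2\Lambda .$$

Here we used the Cauchy–Binet formula for $\nabla^2\Lambda=\sum_iR_i''a_ia_i^{T}$. A second application of Cauchy–Schwarz, now in $x$, gives

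$$(\mathbb EV(G))^2\le\frac{\kappa^n}{n!}\int_{G'}\omega(\nabla\Lambda)\det\nabla^2\Lambda\,dx\ \int_{G'}\frac{e^{-2\Lambda}\Lambda^n}{\omega(\nabla\Lambda)}\,dx .$$

A convex function with equal gradients at two points is affine between them. So $\nabla\Lambda$ is injective where $\det\nabla^2\Lambda>0$, and the first integral is at most $\int\omega$. $\square$

We first take normal shifts. The *partition* of a maximum of affine functions is the polyhedral complex formed by the regions on which it is affine, together with their faces.

**THEOREM 1.** *Let $\ell_1,\dots,\ell_N$, $N\ge3$, be affine functions on $\mathbb R^d$ with gradients in a compact convex set $A$. Let $Z_i$ be independent standard normal variables and $\sigma>0$. For every bounded Borel set $\Omega$, the expected number of vertices in $\Omega$ of the partition of $\max_i(\ell_i-\sigma Z_i)$ is at most*

$$\big(Cd\sqrt{\log N}/\sigma\big)^{d/2}\sqrt{\operatorname{vol}\Omega\,\operatorname{vol}A}.$$

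PROOF. We apply Lemma 1 with $n=d+1$, $G=\Omega\times\mathbb R$ and

$$Q=\{(x,t):\ell_i(x)-t\le\sigma Z_i\text{ for all }i\}.$$

Here $R(s)=r(s/\sigma)$, where $r(s)=-\log\Pr(Z_1>s)$ and $r''=r'(r'-s)>0$. By the usual asymptotics of the normal tail, $r'^2/(rr'')$ tends to $1$ at $-\infty$ and to $2$ at $+\infty$. So (1) holds with an absolute $\kappa$.

The same asymptotics give $r'(s)\le C(1+\max\{0,-s\})\,r(s)$ for all $s$. For $s\le-\sqrt{2\log N}$ we also have $r'(s)\le1/N$. Thus $r'\le C\sqrt{\log N}\,r+1/N$ everywhere, and summation yields

$$\tau q\le\Lambda+1\qquad\text{for }\tau=\sigma/(C\sqrt{\log N}).$$

The gradient of $\Lambda$ has the form $(qa,-q)$ with $a\in A$. Put $\omega(\rho a,-\rho)=e^{-\tau\rho}/\rho$ for $a\in A$ and $\rho>0$, and $\omega=0$ elsewhere. Then

$$\int\omega=(d-1)!\,\tau^{-d}\operatorname{vol}A .$$

Since $q=-\partial\Lambda/\partial t$, the second integral in Lemma 1 is at most

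$$e\int_\Omega\int_{\mathbb R}e^{-\Lambda}\Lambda^nq\,dt\,dx=e\,n!\operatorname{vol}\Omega .$$

Therefore $(\mathbb EV)^2\le e\kappa^{d+1}(d-1)!\,\tau^{-d}\operatorname{vol}A\operatorname{vol}\Omega$. $\square$

**THEOREM 2.** *Let $p_1,\dots,p_N\in B^n$ with $N>n$, and let $X_i=p_i+\sigma Z_i$ with independent standard normal vectors $Z_i$. The expected number of faces of $\operatorname{conv}\{X_1,\dots,X_N\}$ is at most*

$$\Big(C\log N+C\sqrt{\log N}/\sigma\Big)^{(n-1)/2}.$$

PROOF. Put $d=n-1$ and write $X_i=(Y_i,W_i)\in\mathbb R^d\times\mathbb R$. A facet with outer normal $(x,1)$ gives a vertex $x$ of the partition of $\max_i(Y_i\cdot x+W_i)$. Conditionally on the $Y_i$, Theorem 1 applies with $\Omega=B^d$ and $A=\operatorname{conv}\{Y_i\}$.

Let $w$ be the average of $\max_iY_i\cdot\theta$ over unit vectors $\theta$. Urysohn's inequality states that $\operatorname{vol}A\le w^d\operatorname{vol}B^d$. We have $\mathbb Ew\le1+\sigma\sqrt{2\log N}$. For any vectors $H_i$, the average of $\max_i|H_i\cdot\theta|$ is at most $(\sum_i|H_i|^2/d)^{1/2}$. So $w$ is a $\sigma/\sqrt d$-Lipschitz function of the noise, and Gaussian concentration gives

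$$(\mathbb Ew^d)^{1/d}\le\mathbb Ew+C\sigma\le C(1+\sigma\sqrt{\log N}).$$

The expected number of facets whose normal is within $45^\circ$ of the last coordinate direction is therefore at most

$$\big(Cd\sqrt{\log N}/\sigma\big)^{d/2}\,(1+\sigma\sqrt{\log N})^{d/2}\operatorname{vol}B^d\le\big(C\log N+C\sqrt{\log N}/\sigma\big)^{d/2}.$$

This holds in every orthonormal coordinate system. A uniformly random direction is within $45^\circ$ of a given normal with probability at least $c^n$, so averaging over directions bounds the number of all facets. The hull is almost surely simplicial and has at most $2^n$ faces per facet. $\square$

For an approximation that is guaranteed everywhere we need bounded shifts. Let

$$P=\{x:a_i\cdot x\le1,\ i=1,\dots,N\}$$

be bounded, and put $\mu(P)=\operatorname{vol}P\operatorname{vol}P^\circ/(\operatorname{vol}B^n)^2$. The Blaschke–Santaló inequality states that $\mu\le1$ for every convex body with centroid $0$.

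Let $\delta=\varepsilon/3$. For an index set $J$ and a number $k\ge3$ define

$$Q=\{x:a_j\cdot x\le1+\xi_j,\ j\in J\},\qquad \xi_j=\delta\,\frac{E_j^{1/k}}{1+E_j^{1/k}}, \tag{2}$$

where the $E_j$ are independent standard exponential variables. We use two rules for $J$ and $k$.

*Plain rule.* Keep all indices and take $k=\max\{3,\log N\}$.

*Thinning rule.* Take $k=n+1$ and examine $j=1,\dots,N$ in turn. Keep $j$ if there is a point $y_j\in P$ with $a_j\cdot y_j=1$ and $a_i\cdot y_j\le1-\delta$ for all $i$ kept earlier.

**THEOREM 3.** *Under either rule $Q$ is almost surely a simple polytope with $P\subseteq Q\subseteq(1+\varepsilon)P$. Its expected number of faces is at most*

$$\sqrt{\mu(P)}\ (C\lambda/\varepsilon)^{(n-1)/2},$$

*where $\lambda=\log N$ for the plain rule and $\lambda=n$ for the thinning rule.*

PROOF. Every $y\in\partial P$ satisfies $a_i\cdot y=1$ for some $i$. Whether or not this $i$ is kept, it follows that $\max_{j\in J}a_j\cdot y>1-\delta$. Since $(1+\delta)/(1-\delta)\le1+\varepsilon$, we get

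$$\{x:a_j\cdot x\le1+\delta,\ j\in J\}\subseteq(1+\varepsilon)P. \tag{3}$$

This proves the inclusions.

*The gradient.* For the shifts (2) we have $R=w^k$, where $w(s)=\max\{s,0\}/(\delta-s)$ and $s^*=\delta$. The function $w$ is convex, so (1) holds with $\kappa=2$. For $0<s<\delta$,

$$R'=\frac k\delta\,w^{k-1}(1+w)^2\le\frac{2k}\delta\,(w^{k-1}+w^{k+1}).$$

Call $j\in J$ *active* at $x$ if $a_j\cdot x>1$, and let $m(x)$ be the number of active indices. Hölder's inequality gives

$$q\le\frac{2k}\delta\big(m^{1/k}\Lambda^{1-1/k}+\Lambda^{1+1/k}\big).$$

Put $\tau=\delta/(kn)$. Under both rules $n^{1/k}\le e$. Hence, on $\{0<\Lambda<\infty\}$,

$$1+\tau q\le9\,m^{1/k}(1+\Lambda/n)^2. \tag{4}$$

*The two integrals.* Let $\|p\|_*=\max_{x\in P}p\cdot x$, which is the gauge of $P^\circ$. Take $\omega(p)=\|p\|_*^{-1}(1+\tau\|p\|_*)^{-n}$. Then

$$\int\omega=\frac n{n-1}\,\tau^{1-n}\operatorname{vol}P^\circ .$$

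On $\{0<\Lambda<\infty\}$ we have $x\cdot\nabla\Lambda\ge q>0$ and $\|\nabla\Lambda\|_*\le q$. Also $(1+\Lambda/n)^{2n}\le4^ne^\Lambda$. By (4), the second integrand in Lemma 1 is at most

$$36^n\,m^{n/k}\,e^{-\Lambda}\Lambda^nq .$$

Write $x=ry$ with $y\in\partial P$. Then $dx=n\operatorname{vol}P\ r^{n-1}dr\,d\nu(y)$, where $\nu(S)=\operatorname{vol}([0,1]S)/\operatorname{vol}P$. By (3), only $1<r\le1+\varepsilon$ contributes. For these $r$,

$$m(ry)\le M(y):=\#\{j\in J:a_j\cdot y\ge1-\varepsilon\}.$$

Moreover $q\le r\,\partial_r\Lambda$, so that $\int e^{-\Lambda}\Lambda^nq\,r^{n-1}dr\le2^nn!$ along every ray. For the total number $V$ of vertices, Lemma 1 now gives

$$(\mathbb EV)^2\le2n\cdot144^n\operatorname{vol}P\operatorname{vol}P^\circ\Big(\frac{kn}\delta\Big)^{n-1}\int M^{n/k}d\nu\ \le\ \mu(P)\Big(\frac{Ck}\varepsilon\Big)^{n-1}\int M^{n/k}d\nu .$$

*The multiplicity.* Under the plain rule $M^{n/k}\le N^{n/k}\le e^n$, and we are done. Under the thinning rule $M^{n/k}\le M$, so it suffices to show that $\int M\,d\nu\le8^n$. The argument is a simple form of economic cap covering (cf. [Bárány and Larman 1988]).

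For $j\in J$ let $D_j(x)=\max_{i\le N}a_i\cdot x-a_j\cdot x$. This function is convex and nonnegative, and $D_j(y_j)=0$. Put

$$S_j=\{x\in P:D_j(x)\le\varepsilon\},\qquad S_j'=\tfrac78y_j+\tfrac18S_j\subseteq P .$$

On $S_j'$ we have $D_j\le\varepsilon/8=3\delta/8$. Suppose that $i$ was kept before $j$. The linear function $(a_j-a_i)\cdot x=D_i(x)-D_j(x)$ is at least $\delta$ at $y_j$ and at least $-\varepsilon$ on $S_j$. So on $S_j'$ we have

$$D_i\ge\tfrac78\delta-\tfrac18\varepsilon=\tfrac12\delta .$$

Thus the sets $S_j'$ are disjoint, and $\sum_j\operatorname{vol}S_j\le8^n\operatorname{vol}P$. Finally, $S_j$ contains the segment $[0,y]$ whenever $y\in\partial P$ and $a_j\cdot y\ge1-\varepsilon$. Hence $\int M\,d\nu\le8^n$. $\square$

**COROLLARY 1.** *For every convex body $K\subset\mathbb R^n$ with centroid $0$ there is a simple polytope between $K$ and $(1+\varepsilon)K$ with at most $(Cn/\varepsilon)^{(n-1)/2}$ faces. There is also a simplicial one.*

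PROOF. Choose a polytope $P$ with $K\subseteq P\subseteq(1+\varepsilon/3)K$. Then $\mu(P)\le2^n$, and we apply Theorem 3 with $\varepsilon/3$. Since $\mu(K^\circ)=\mu(K)$, the same argument applies to $K^\circ$. Taking the polar and dilating by $1+\varepsilon$ gives the simplicial polytope. $\square$

The plain rule uses no information about the shape of $P$. Nevertheless it adapts to that shape.

**THEOREM 4.** *Let $P$ have centroid $0$. Suppose that some union $U$ of $T$ simplices, convex or not, satisfies $P\subseteq U\subseteq(1+\varepsilon)P$. Under the plain rule the expected number of faces of $Q$ is at most*

$$C_n\,T\,(\log N)^{n/2}\log^n(2/\varepsilon).$$

PROOF. We have $Q\subseteq(1+\varepsilon)U\subseteq(1+3\varepsilon)P$, and we may ignore simplices of volume zero. Let $\Delta$ be one of the simplices of $(1+\varepsilon)U$, with vertices $v_r$ and barycentric coordinates $\beta_r$. Cut it along the hyperplanes $\beta_r=2^j\varepsilon$, $j\ge0$. (A related decomposition is used in [Vernicos and Walsh 2021].) At every point one coordinate is at least $1/(n+1)$, so there are at most $C_n\log^n(2/\varepsilon)$ pieces.

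Let $G$ be a piece. For $x,x'\in G$ we have $\beta_r(x')\le2\beta_r(x)+\varepsilon$. Since the centroid is $0$, we have $-P\subseteq nP$, and so $u_i(x)=1+3\varepsilon-a_i\cdot x$ takes values in $[0,4n+4]$ on $\Delta$. If $i$ is active at some $x\in G$, then $u_i(x)<3\varepsilon$, and for all $x'\in G$

$$0\le u_i(x')\le2u_i(x)+\varepsilon\sum_ru_i(v_r)\le C_n\varepsilon .$$

All normals that are active somewhere on $G$ therefore lie in $A=C_n\varepsilon\,(G-G)^\circ$. The Blaschke–Santaló inequality for $G-G$ gives $\operatorname{vol}G\operatorname{vol}A\le C_n\varepsilon^n$.

Apply Lemma 1 with $\omega(p)=(1+\tau\|p\|_A)^{-n-1}$, where $\|\cdot\|_A$ is the gauge of $A$ and $\tau=\delta/(kn)$. The first integral is at most $C_n\tau^{-n}\operatorname{vol}A$. On $G'$ we have $\|\nabla\Lambda\|_A\le q$ and $m^{1/k}\le e$, so by (4) the second integrand is at most $C_n$. Hence

$$(\mathbb EV(G))^2\le C_n(\varepsilon/\tau)^n\le C_n(\log N)^n .$$

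Summing over all pieces of all simplices completes the proof. $\square$

## 3. THE ALGORITHM IN DETAIL

Let $h=e^{-L}$ on a convex polyhedron $D\subseteq\mathbb R^d$ and $h=0$ elsewhere, where $L=\max_i\ell_i$ with affine $\ell_i$. Let $N$ count the planes $\ell_i$ together with the inequalities that define $D$. We assume $0<\int h<\infty$. The hats of transformed density rejection with the logarithmic transformation have this form.

The epigraph of $L$ is unbounded, and parallel shifts do not simplify its structure at infinity. We therefore make it bounded by a projective map before we shift the planes.

**THEOREM 5.** *There is a function $\tilde h=e^{-\tilde L}\ge h$, with $\tilde L$ a maximum of at most $N$ affine functions on $\mathbb R^d$, such that $\int\tilde h\le(1+\varepsilon)\int h$ and the partition of $\tilde L$ has at most*

$$\big(Cd\min\{d,\log N\}/\varepsilon\big)^{d/2}$$

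*faces. In particular, every log-concave density on $\mathbb R^d$ has a hat of this form with rejection constant at most $1+\varepsilon$ and at most $(Cd^2/\varepsilon)^{d/2}$ faces.*

PROOF. Scale $h$ so that $\min_DL=L(x_0)=0$, and put

$$F=\{(x,t):x\in D,\ t\ge L(x)+d\}.$$

The map $\pi(x,t)=(x/t,1/t)$ is a projective involution of the half-space $t>0$. Write $(y,u)$ for the new coordinates. An inequality $\alpha\cdot x+\beta\le t$ of $F$ becomes $\alpha\cdot y+\beta u\le1$. An inequality $\alpha\cdot x+\beta\le0$ of $D$ becomes $\alpha\cdot y+\beta u\le0$.

Together with $u\ge0$, these inequalities define the closure $P$ of $\pi(F)$. Integrability forces $L$ to grow at least linearly on $D$, so $P$ is a polytope in $\mathbb R^{d+1}$. On $P$ we have $u\le1/d$.

Let $z=(y_0,u_0)$ be the centroid of $P$, and let $\eta=\varepsilon/(20d)$. Theorem 3, applied about $z$ with the better of the two rules, gives a simple polytope $Q$ with the stated number of faces and

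$$P\subseteq Q\subseteq z+(1+\eta)(P-z).$$

Each inequality of $Q$ is an inequality of $P$ whose right-hand side has been increased by some $\zeta>0$. Under $\pi$ the two kinds above become

$$t\ge(\alpha\cdot x+\beta)/(1+\zeta)\qquad\text{and}\qquad t\ge(\alpha\cdot x+\beta)/\zeta ,$$

while $u\ge-\zeta$ imposes nothing. Define $\tilde L+d$ as the maximum of these right-hand sides. Since $Q$ is bounded, $t$ is bounded away from zero on $\tilde F=\pi(Q\cap\{u>0\})$. So $\tilde F$ is the whole epigraph of $\tilde L+d$. It contains $F$, and its faces correspond to the faces of $Q$ that meet $\{u>0\}$.

It remains to bound the volume. This part uses only that $z$ is an interior point of $P$. Let $F_t$ and $\tilde F_t$ be the sections at height $t$. If $x\in\tilde F_t$, then $(\pi(x,t)+\eta z)/(1+\eta)\in P$. Applying $\pi$ gives

$$\Big(\frac{x+\eta ty_0}{1+\eta tu_0},\ \frac{(1+\eta)t}{1+\eta tu_0}\Big)\in F .$$

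The sections increase with $t$, and $0<u_0\le1/d$. Therefore

$$\operatorname{vol}\tilde F_t\le(1+\eta t/d)^d\operatorname{vol}F_{(1+\eta)t}\le e^{\eta t}\operatorname{vol}F_{(1+\eta)t}.$$

With $\theta=(1-\eta)/(1+\eta)$ we obtain

$$\int\tilde h=e^d\int_0^\infty e^{-t}\operatorname{vol}\tilde F_t\,dt\le e^d\int_0^\infty e^{-\theta s}\operatorname{vol}F_s\,ds=\frac{e^{(1-\theta)d}}\theta\int_De^{-\theta L}.$$

By convexity $\theta L(x)\ge L(x_0+\theta(x-x_0))$, so the last integral is at most $\theta^{-d}\int h$. Since $1-\theta\le2\eta$ and $1/\theta\le1+3\eta$, the total factor is at most $e^{8\eta d}\le1+\varepsilon$.

For the last statement, take the upper semicontinuous version of the density $f$. The epigraph of $-\log f$ is an intersection of countably many closed half-spaces. The hats defined by the first $j$ of them decrease to $f$. They are eventually integrable, because the level sets of $f$ are compact and convex. Choose one with integral at most $1+\varepsilon/3$ and apply the first part with $\varepsilon/3$. $\square$

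We now fix $d$ and take $\varepsilon=N^{-2/d}$. Real arithmetic, $\exp$, $\log$ and uniform random numbers have unit cost.

A *generator region* is a set

$$\Big\{v+\sum_{r=1}^ds_rw_r:\ s_r\ge0,\ \sum_{r\in I}s_r\le1\Big\},\qquad I\subseteq\{1,\dots,d\},$$

on which the hat equals $\tilde h(v)\exp(-\sum_r\gamma_rs_r)$. Here the $w_r$ are linearly independent, $\gamma_r\ge0$ for $r\in I$, and $\gamma_r=1$ for $r\notin I$. Its *weight* is

$$\tilde h(v)\,|\det(w_1,\dots,w_d)|\prod_{r\in I}\int_0^1e^{-\gamma_rs}ds .$$

Subprogram: **Set-up**

Input: The planes $\ell_i$ and the domain $D$.

1. Normalise $L$ and form the polytope $P\subset\mathbb R^n$, $n=d+1$, of the last proof.
2. Choose $v_0\in P$. For $j=1,\dots,n$, take a nonzero affine function that vanishes at $v_0,\dots,v_{j-1}$, and let $v_j$ maximise its absolute value on $P$. Let $z$ be the centroid of $\Delta=\operatorname{conv}\{v_0,\dots,v_n\}$.
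3. Apply the thinning rule about $z$, with accuracy $\eta=N^{-2/d}/(20d)$.
4. Draw the shifts (2) and list the vertices of $Q$ by walking along its edges. If their number exceeds twice the bound of Theorem 3, computed with $\mu=2^nn!$, abandon the walk and repeat this step.
5. Form the barycentric subdivision of the facets of $Q\cap\{u\ge0\}$ that do not lie in $\{u=0\}$. Map each simplex to a generator region by $x=y/u$.
6. Prepare an alias table for the weights (see [Devroye 1986]).

Subprogram: **Sample**

Input: The tables of Set-up, and a density $f\le h$, which need not be normalised.

1. Choose a generator region with probability proportional to its weight.
2. Generate independent $s_r$ by inversion, with density proportional to $e^{-\gamma_rs}$ on $[0,1]$ for $r\in I$ and on $[0,\infty)$ otherwise.
3. If $\sum_{r\in I}s_r>1$, go to 1. Otherwise put $X=v+\sum_rs_rw_r$.
4. Generate a uniform random number $U$. If $U\tilde h(X)\le f(X)$, return $X$. Otherwise go to 1.

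**THEOREM 6.** *For fixed $d$, Set-up takes expected time $O(N^2)$ and produces $O(N)$ generator regions for a hat $\tilde h\ge h$ with $\int\tilde h\le(1+N^{-2/d})\int h$. Steps 1–3 of Sample produce a variate with density proportional to $\tilde h$ in expected time $O(1)$. Sample returns an exact variate from $f$.*

PROOF. Scale the affine functions of Step 2 of Set-up so that the $j$th equals $1$ at $v_j$, and use them as coordinates. Then $P\subseteq[-1,1]^n$ and $v_0=0$, and $v_1,\dots,v_n$ form a triangular matrix with unit diagonal. Hence $\operatorname{vol}P\le2^nn!\operatorname{vol}\Delta$. Since $\Delta\subseteq P$ has centroid $z$, it follows that $\mu(P-z)\le2^nn!$.

The bound of Theorem 3 is thus $O(\eta^{-d/2})=O(N)$. By Markov's inequality, Step 4 is executed at most twice on average. The volume bound was proved in Theorem 5.

Steps 1–3 and the search for a first vertex need $O(N)$ linear programs with $O(N)$ constraints. Each takes time $O(N)$ in fixed dimension [Megiddo 1984]. Following an edge of a simple polytope takes one ratio test of cost $O(N)$. So Steps 1–4 take expected time $O(N^2)$.

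Almost surely no vertex of $Q$ lies in $\{u=0\}$. Then $Q\cap\{u\ge0\}$ is simple with $O(N)$ vertices, and the barycentric subdivision of its boundary has $n!$ simplices per vertex. They are obtained from the index sets of the vertices in time $O(N\log N)$.

Consider one of the simplices of Step 5, with vertices $(y_r,u_r)$, in the facet $\alpha\cdot y+\beta u=1$. Its image is

$$\operatorname{conv}\{y_r/u_r:u_r>0\}+\operatorname{cone}\{y_r:u_r=0\}.$$

On this image $\tilde L+d=\alpha\cdot x+\beta$, and $\alpha\cdot y_r=1$ when $u_r=0$. Taking for $v$ the finite vertex with the largest hat value, we obtain a generator region. These regions tile $\mathbb R^d$.

By the choice of weights, a point that passes Step 3 of Sample has density proportional to $\tilde h$. The variables $s_r$, $r\in I$, are stochastically smaller than uniform variables. So Step 3 is passed with probability at least $1/d!$. Step 4 is the ordinary rejection test. $\square$

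The design points may come from any source, adaptive rejection sampling included. If they give a rejection constant $1+O(N^{-2/d})$, so does $\tilde h$.

## 4. SHARPNESS OF THE BOUNDS

We begin with the dependence on the dimension in Theorem 3.

**THEOREM 7.** *Let $n=js$, and let $K$ be the product of $s$ copies of $B^j$. Every simple polytope $Q$ with $K\subseteq Q\subseteq(1+\varepsilon)K$ has at least $(cj)^{n/2}\varepsilon^{-(n-s)/2}$ vertices.*

PROOF. We write vectors in $s$ blocks of length $j$. Then $K^\circ=\{p:\sum_b|p_b|\le1\}$. The polytope $Q^\circ$ is simplicial and lies between $\frac12K^\circ$ and $K^\circ$, so

$$\operatorname{vol}Q^\circ\ge2^{-n}(j!\operatorname{vol}B^j)^s/n!\ge(cj)^{n/2}/n!.$$

Let $v$ be a vertex of $Q$, and choose unit vectors $e_b$ with $v_b=|v_b|e_b$. A point $p$ of the corresponding facet of $Q^\circ$ satisfies

$$1=v\cdot p\le(1+\varepsilon)\sum_b|e_b\cdot p_b| .$$

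Its component orthogonal to all the $e_b$ has squared length

$$\sum_b\big(|p_b|^2-|e_b\cdot p_b|^2\big)\le2\sum_b\big(|p_b|-|e_b\cdot p_b|\big)\le2\varepsilon .$$

If these $n-s$ directions are stretched by $\varepsilon^{-1/2}$, every point of the facet has length at most $\sqrt3$. By Hadamard's inequality, the simplex spanned by the facet and $0$ has volume at most $3^{n/2}\varepsilon^{(n-s)/2}/n!$. These simplices tile $Q^\circ$, and the claim follows. $\square$

For $s=1$ this shows that Corollary 1 is optimal up to the value of $C$. Now fix $\varepsilon\le1/3$ and take $j\ge\log n$. Approximating each factor gives a symmetric polytope between $K$ and $(1+\varepsilon)K$ with $N\le s(C/\varepsilon)^j$ facets, so that $\log N=O(j)$. Theorem 7, applied with $3\varepsilon$, shows that the factor $\log N$ in the base of Theorem 3 is needed as well.

**THEOREM 8.** *Let $N$ be large enough in terms of $n$, and let $\sigma\ge N^{-1/n}$. There are points $p_i\in B^n$ for which the expected number of faces in Theorem 2 is at least $c_n(\log N+\sqrt{\log N}/\sigma)^{(n-1)/2}$.*

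PROOF. If $\sigma\ge1/\sqrt{\log N}$, take all $p_i=0$. The convex hull of $N$ standard normal points has on average of order $(\log N)^{(n-1)/2}$ facets [Raynaud 1970].

Otherwise put $\tau=\sigma/\sqrt{\log N}\le1/\log N$. It suffices to prove the bound on average over independent $p_i$ that are uniform on the unit sphere. Let $X=p+\sigma Z$ be one perturbed point, let $e_1$ be a unit vector, and define $r$ by $\Pr(X\cdot e_1\ge r)=1/N$.

A point $X_i$ with $|X_i|>r$ is a vertex if no other point lies in the half-space $\{x:x\cdot X_i\ge r|X_i|\}$. As in [Bárány and Larman 1988], the expected number of vertices is therefore at least $N\Pr(|X|>r)/e$.

With $t=\frac12\sqrt{\log N}$ we have, for large $N$,

$$\Pr\big(X\cdot e_1\ge1+\sigma(t-1)\big)\ge c_n\sigma^{(n-1)/2}\Pr(Z\cdot e_1\ge t)\ge c_nN^{-3/4}>1/N .$$

Hence $r-1\ge\sigma\sqrt{\log N}/4$.

For unit vectors $\theta$ and $p$, the derivative of $|\rho\theta-p|^2/2$ with respect to $\rho$ is at least $\rho-1$. So on $[r,\infty)$ the density of $|X|$ has logarithmic derivative at most

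$$n-(r-1)/\sigma^2\le-1/(8\tau).$$

Given $|X|>r$, the excess $|X|-r$ is thus stochastically smaller than an exponential variable with mean $8\tau$. Given $|X|=\rho>r$, the direction of $X$ is uniform, and $X\cdot e_1\ge r$ has probability at most $C_n(\rho-r)^{(n-1)/2}$. It follows that

$$1/N\le C_n\tau^{(n-1)/2}\Pr(|X|>r).$$

The expected number of vertices is at least $c_n\tau^{-(n-1)/2}$, as claimed. $\square$

The planes of $\tilde h$ are no longer tangent to the log-density. For $d>10$ the next result shows that Theorem 5 would be false if planes could only be discarded.

**THEOREM 9.** *Let $d\ge3$ and let $\varepsilon$ be small enough in terms of $d$. There is a hat $h$ with the following property. Every hat on the same domain that is formed from a subset of its planes, and has volume at most $(1+\varepsilon)\int h$, has at least $c_d\,\varepsilon^{-d(d-2)/16}$ faces.*

PROOF. Put $j=\lfloor d/2\rfloor+1$ and $m=d-j$. Let $u_1,\dots,u_M$ be a maximal $\rho$-separated set of unit vectors in $\mathbb R^j$, so that $M\ge c_d\rho^{1-j}$. On $\mathbb R^m$ let

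$$\psi_i(z)=iz_1+i^2z_2+\dots+i^mz_m-i^{m+1}.$$

The vertices of the partition of the maximum of any $M'>m$ of these functions correspond to the lower facets of a cyclic polytope in $\mathbb R^{m+1}$. By Gale's evenness condition (see [Ziegler 1995]) there are at least $c_dM'^{\,m/2}$ of them. Rescale $z$ so that the vertices for all subfamilies lie in $(-1,1)^m$. Let $h$ be the hat on $\mathbb R^j\times[-1,1]^m$ with the planes $u_i\cdot x+\zeta\psi_i(z)$.

First take $\zeta=0$. The volume is then proportional to the integral of $(\max_iu_i\cdot\theta)^{-j}$ over unit vectors $\theta$, and it is infinite if the maximum is somewhere nonpositive. Discarding plane $i$ lowers the maximum by at least $\rho^2/4$ whenever $|\theta-u_i|\le\rho/4$. So discarding at least half of the planes multiplies the volume by at least $1+c_d\rho^2$.

Choose $\rho$ with $c_d\rho^2=2\varepsilon$. For sufficiently small $\zeta>0$, every admissible subset must still contain at least $M/2$ planes. Distinct vertices $z$ of the partition of its functions $\psi_i$ give points $(0,z)$ with distinct sets of maximal planes, and hence distinct faces. Their number is at least

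$$c_dM^{m/2}\ge c_d\,\varepsilon^{-(j-1)m/4}\ge c_d\,\varepsilon^{-d(d-2)/16}.\qquad\square$$

Two limitations remain. We have not implemented the generator, and the constants in Theorem 6 grow faster than exponentially with $d$, so it is a method for small dimensions. Also, Theorem 7 concerns simple polytopes only. We do not know whether degenerate polytopes can approximate every convex body with $(C/\varepsilon)^{(n-1)/2}$ faces in total.
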